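\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\def\R{\mathbb{R}}
\def\ran{\operatorname{range}}
\def\sgn{\operatorname{sgn}}
\def\dz{\operatorname{dz}}
\def\st{\operatorname{st}}

\begin{document}
\begin{center}
{\bf On Inverting the Min Map $x\wedge Mx$:\\ A UEOPL-Complete Linear Complementarity Problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the matrices $M$ for which the linear complementarity problem LCP$(M,q)$ has a unique solution for every $q$ in the range of $M-I$. Equivalently, the min map $x\mapsto x\wedge Mx$ is injective. When $1$ is not an eigenvalue of $M$, this means that $M$ is a $P$-matrix. We prove that solving LCP$(M,q)$ for such a matrix and for $q$ in this range, with rational data in binary, is PromiseUEOPL-complete. The total version, which also accepts two distinct solutions for some right-hand side in the range, is UEOPL-complete. Corresponding results follow for the equation $Ax-|Bx|=b$ and for square ReLU networks with one hidden layer. Our hard instances have the eigenvalue $1$, so the complexity of the $P$-matrix LCP itself remains open.
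\end{abstract}

{\it MSC codes} 90C33, 68Q17, 15B99.

\section{Introduction}
A real $n\times n$ matrix $M$ is a $P$-matrix if all its principal minors are positive. Given $q\in\R^n$, the linear complementarity problem LCP$(M,q)$ asks for $z\in\R^n$ with
$$z\wedge(Mz+q)=0,$$
where $\wedge$ is the componentwise minimum. It has exactly one solution for every $q$ if and only if $M$ is a $P$-matrix \cite{LCP}. Its solution set is convex for every $q$ if and only if $M$ is column sufficient \cite{CPV}.

These ideas extend to the horizontal problem (HLCP)
$$C_0x_0=q+C_1x_1,\qquad x_0\wedge x_1=0,$$
and to its extended version for a tuple $(C_0,\dots,C_k)$. Sznajder and Gowda \cite{SG} characterized unique solvability by the column $W$-property. Yadav and Palpandi \cite{YP} introduced the column sufficient-$W$ property and showed that it makes all solution sets convex. In each case, a condition on the matrices controls the solution set for a whole space of right-hand sides.

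Whether such control makes a solution easy to find is a long-standing question. The $P$-matrix LCP is not NP-hard unless NP${}={}$coNP \cite{Meg}, but no polynomial algorithm is known. The recent interior point bound of Ma, V\'egh and Vladu \cite{MVV} grows with the square root of the handicap, which can be exponentially large. Fearnley, Gordon, Mehta and Savani \cite{FGMS} placed the problem in the class UEOPL (Unique End of Potential Line) and conjectured that it is hard for this class. They proved completeness for a discrete contraction problem specified by Boolean circuits. Borzechowski et al.\ \cite{BFG} showed that the generalized $P$-matrix LCP and a class of Bellman equations are equivalent to the $P$-matrix LCP.

This leads us to the following question: is the standard LCP already as hard as all of UEOPL when its piecewise linear reformulation is a homeomorphism? We consider the most familiar reformulation, the \emph{min map}
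$$\Phi_M(x)=x\wedge Mx.$$
It is a homeomorphism exactly when LCP$(M,q)$ has a unique solution for every $q\in\ran(M-I)$. We call this the range-$P$ property. It differs from the $P$-property only when $M-I$ is singular. Our results are as follows.
\begin{itemize}
\item[(i)] Solving LCP$(M,q)$ for $q\in\ran(M-I)$, under the promise that $M$ has the range-$P$ property, is PromiseUEOPL-complete. The version that also accepts a counterexample to the promise is UEOPL-complete (Theorem \ref{main}).
\item[(ii)] A smooth circuit of any depth can be simulated by equations with a single layer of positive parts. Up to a prescribed error, an arbitrary change of their right-hand side can only damp the output (Theorem \ref{sim}). This is the main step of the proof.
\item[(iii)] Completeness carries over to absolute value equations and to square ReLU networks with one hidden layer. If one-way permutations and indistinguishability obfuscation exist, the promise problem in (i) has no polynomial-time algorithm (Section \ref{cons}).
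\end{itemize}
We do not settle the conjecture of \cite{FGMS}, because $M-I$ is singular in our instances.

Section 2 fixes notation and recalls the results that we use. Section 3 introduces the range-$P$ property, states the main theorem and proves membership in UEOPL. Section 4 contains the simulation theorem, and Section 5 proves hardness. Section 6 treats related problems.

\section{Notation and Preliminaries}
\subsection{Notation}
\begin{itemize}
\item[(i)] We write $[n]=\{1,\dots,n\}$ and $t^+=\max\{t,0\}$. The operations $\wedge$, $\vee$, $(\cdot)^+$ and $|\cdot|$ act componentwise on vectors.
\item[(ii)] The symbol $\|\cdot\|$ stands for the maximum norm and its operator norm. Gradients are measured in the dual norm $\|\cdot\|_1$.
\item[(iii)] A \emph{collision} of a map is a pair of distinct points with the same image.
\item[(iv)] A \emph{hinge map} has the form $F(X)=AX+B(CX)^+$, with matrices of any compatible sizes. It is \emph{square} if it maps some $\R^d$ to itself.
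\item[(v)] Inputs and outputs of algorithms are rational and written in binary. Within a construction, a positive number is \emph{moderate} if it lies between $2^{-p}$ and $2^p$, where $p$ is a fixed polynomial in the input length. We always take moderate bounds to be explicit powers of two.
\end{itemize}

\subsection{Known results}
\begin{definition}[\cite{FGMS}]
An instance of {\sc UniqueEOPL} consists of Boolean circuits $S,P:\{0,1\}^w\to\{0,1\}^w$ and $V:\{0,1\}^w\to\{0,\dots,2^m-1\}$ with $P(0)=0\ne S(0)$ and $V(0)=0$. The task is to find one of the following:
\begin{itemize}
\item[(U1)] $v$ with $P(S(v))\ne v$;
\item[(V1)] $v$ with $S(v)\ne v$, $P(S(v))=v$ and $V(S(v))\le V(v)$;
\item[(V2)] $v\ne0$ with $S(P(v))\ne v$;
\item[(V3)] $v\ne v'$, neither fixed by $S$, with $V(v)=V(v')$ or $V(v)<V(v')<V(S(v))$.
\end{itemize}
The last three are \emph{violations}. UEOPL is the class of total search problems that reduce to {\sc UniqueEOPL} in polynomial time. PromiseUEOPL is defined in the same way from the instances without violations. A reduction is \emph{promise-preserving} if it maps instances without violations to instances without violations.
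\end{definition}

The predecessor circuit is not needed to prove membership.

\begin{theorem}[\cite{FGMS}]\label{forward}
The following problem has a promise-preserving reduction to {\sc UniqueEOPL}. Given $S$ and $V$ with $S(0)\ne0$ and $V(0)=0$, find a violation {\rm(V3)}, or find $v$ with $S(v)\neq v$ such that $S(S(v))=S(v)$ or $V(S(v))\le V(v)$.
\end{theorem}

We also use Hadamard's global inverse theorem.

\begin{theorem}[\cite{OR}]\label{had}
Let $F:\R^n\to\R^n$ be of class $C^1$, with $F'(x)$ invertible and $\|F'(x)^{-1}\|\le1/\gamma$ for all $x$. Then $F$ is a diffeomorphism of $\R^n$. Consequently, $\|F(x')-F(x)\|\ge\gamma\|x'-x\|$ for all $x,x'$.
\end{theorem}

\section{Range-$P$ Property}
In this section we define our matrix class and its search problem, and we prove the upper bound.

\begin{definition}
A matrix $M\in\R^{n\times n}$ has the \emph{range-$P$ property} if LCP$(M,q)$ has exactly one solution for every $q\in\ran(M-I)$.
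\end{definition}

\begin{proposition}\label{equiv}
A vector $z$ solves {\rm LCP}$(M,(M-I)p)$ if and only if $\Phi_M(z+p)=p$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] $M$ has the range-$P$ property.
\item[\rm(ii)] $\Phi_M$ is injective.
\item[\rm(iii)] $\Phi_M$ is a homeomorphism of $\R^n$.
\end{itemize}
If $M-I$ is nonsingular, they hold exactly when $M$ is a $P$-matrix.
\end{proposition}
\begin{proof}
We have $\Phi_M(z+p)-p=z\wedge(Mz+(M-I)p)$. Thus (i) says that $\Phi_M$ is bijective. If $\Phi_M$ is injective, it is open by invariance of domain. Its image is then an open cone containing $0$, which must be $\R^n$. The last assertion is the classical characterization of $P$-matrices \cite{LCP}.
\end{proof}

The next example shows that the solution set need not be convex when $q$ is outside the range.

\begin{example}
Let $M=\begin{bmatrix}-1&3\\-2&4\end{bmatrix}$. The map $\Phi_M$ is the identity on the half-plane $3x_2\ge2x_1$ and equals $M$ on the other half-plane. Since $M$ fixes the common boundary pointwise and $\det M=2>0$, the matrix has the range-$P$ property. For $q=(1,3)$, both $(0,0)$ and $(1,0)$ solve LCP$(M,q)$, and their midpoint does not. Hence $M$ is not column sufficient.
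\end{example}

\begin{definition}
In the problem {\sc Range-LCP}, the input is a matrix $M$ and a vector $q\in\ran(M-I)$. The output is a solution of LCP$(M,q)$ or a \emph{violation}, that is, a vector $q'\in\ran(M-I)$ with two distinct solutions of LCP$(M,q')$.
\end{definition}

\begin{theorem}\label{main}
{\sc Range-LCP} is {\rm UEOPL}-complete under promise-preserving reductions. In particular, solving {\rm LCP}$(M,q)$ for $q\in\ran(M-I)$, under the promise that $M$ has the range-$P$ property, is {\rm PromiseUEOPL}-complete.
\end{theorem}

By the \emph{inversion problem} for a map $F$ and a target $p$, we mean finding a solution of $F(X)=p$ or, as a violation, a collision of $F$. By Proposition \ref{equiv}, {\sc Range-LCP} is the inversion problem for min maps. The following lemma lets us work with hinge maps.

\begin{lemma}\label{hinge}
The inversion problem for square hinge maps has a promise-preserving reduction to {\sc Range-LCP}.
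\end{lemma}
\begin{proof}
Let $F(X)=AX+B(CX)^+$. Delete the zero rows of $C$ and choose $X^0$ such that $CX^0$ has no zero entry. Using $t^+=t+(-t)^+$, rewrite $F$ so that $CX^0<0$. Then $F(X)=AX$ near $X^0$. If $A$ is singular, we have a collision and can output any trivial instance with $M=I$.

Otherwise $x=(AX+Bv,\,v)$ is an invertible linear function of $(X,v)$. Define $M$ by $Mx=(AX+Bv,\,v-CX)$. Then
$$\Phi_M(x)=(p,p')\iff v=p'+(CX)^+\ \text{ and }\ F(X)=p-Bp'.$$
A preimage of $(p,0)$ gives a solution of $F(X)=p$, and a collision of $\Phi_M$ gives a collision of $F$.
\end{proof}

For membership, we lift a line segment through the linear pieces, as is customary in piecewise linear theory \cite{FK}.

\begin{proposition}\label{member}
{\sc Range-LCP} has a promise-preserving reduction to {\sc UniqueEOPL}.
\end{proposition}
\begin{proof}
Let $p$ be the target, and let $\mathcal H$ be the set of distinct hyperplanes orthogonal to the nonzero rows of $M-I$. On the closure of each open chamber of $\mathcal H$, the map $\Phi_M$ is given by a \emph{representative}: a matrix whose $i$th row is that of $I$ or of $M$. A chamber with a singular representative gives a collision at once.

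Put $x^0=(1,\lambda,\dots,\lambda^{n-1})$. For all $\lambda$ above a moderate bound, $x^0$ lies in the same chamber, with representative $R_0$. We may assume that $R_0$ is nonsingular. For every nonsingular representative $R$, define
$$p(s)=(1-s)R_0x^0+sp,\qquad x_R(s)=R^{-1}p(s).$$
We require that $x_R(0)$ lie on no hyperplane of $\mathcal H$, and that $x_R(s)$ lie on at most one when $s\ne1$. This holds if $x^0$ avoids the subspaces $R_0^{-1}RH$ and $R_0^{-1}(R(H\cap H')+\R p)$ for distinct $H,H'\in\mathcal H$. These are proper subspaces of polynomial encoding length, so a moderate $\lambda$ suffices by Cauchy's root bound. The times at which some $x_R$ meets a hyperplane are rationals of polynomial length. Choose a moderate integer $T$ such that distinct times of this kind differ by more than $1/T$.

Suppose that $\Phi_M(v)=p(t/T)$ for an integer $0\le t<T$, and put $s_1=(t+1)/T$. We find a preimage of $p(s_1)$ or a collision in polynomial time, as follows. Perturb $v$ lexicographically to find a chamber $\mathcal C$ whose closure contains $v$. We may assume that its representative $R$ is nonsingular. If $x_R(s_1)\in\overline{\mathcal C}$, return this point.

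Otherwise $x_R$ leaves $\overline{\mathcal C}$ at a time $s\in[t/T,s_1)$ through exactly one hyperplane, and enters a chamber $\mathcal C'$. Again we may assume that its representative $R'$ is nonsingular. We have $x_{R'}(s)=x_R(s)$, and $x_{R'}$ also crosses this hyperplane at time $s$. If it crosses in the same direction, then $x_{R'}(s_1)\in\mathcal C'$, and we return this point. If not, $x_R(s-1/T)\in\mathcal C$ and $x_{R'}(s-1/T)\in\mathcal C'$ form a collision.

Call $(t,v)$ a \emph{node} if $t\in\{0,\dots,T\}$, $\Phi_M(v)=p(t/T)$, and the length of $v$ is within a polynomial bound that covers all the vectors $x_R(t/T)$. Give each node a unique string of a fixed length, with $(0,x^0)$ encoded as $0$. Let $V(t,v)=t$, and let $S$ perform the step above. If $t=T$ or the step finds a collision, let $S$ return a fixed string that is not a node. On strings that are not nodes, let $S$ be the identity and $V=0$. Every output in Theorem \ref{forward} now gives a preimage of $p$ or a collision. A violation (V3) always gives a collision, so the reduction preserves the promise.
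\end{proof}

\section{Smooth Circuits and Hinge Equations}
A circuit is usually written as a complementarity system by giving each gate its own equation. Injectivity, however, concerns every right-hand side, and a changed right-hand side makes the gates compute a different function. In this section we construct equations that tolerate all such changes.

\begin{definition}
Let $h(t)=t^2$ for $|t|\le1$ and $h(t)=2|t|-1$ for $|t|\ge1$. In a \emph{smooth circuit}, each gate applies $h$ to a rational affine function of the inputs and the earlier gates. Each output is a rational affine function of the inputs and the gates.
\end{definition}

Both $h$ and $h'$ are $2$-Lipschitz. Hence a smooth circuit computes a $C^1$ function whose derivative has a moderate bound on all of $\R^n$.

An \emph{absolute value circuit} consists of rational affine functions $\ell_j(x,u_1,\dots,u_{j-1})$, $j\in[N]$, and an affine output $\ell_0(x,u)$. Its exact evaluation is $u_j=|\ell_j|$. A \emph{$\delta$-run} at $x$ is a triple $(s,u,\theta)\in\R^N\times\R^N\times[-1,1]^N$ such that, for every $j$,
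\begin{equation}\label{run}
\begin{gathered}
|s_j-\ell_j(x,u)|\le2\delta,\qquad \big|u_j-|s_j|\big|\le\delta,\\
|s_j|\le\delta\quad\text{or}\quad|\theta_j-\sgn s_j|\le\delta.
\end{gathered}
\end{equation}
We write $\dot\ell_j$ for the linear part of $\ell_j$ evaluated at $(\dot x,\dot u)$. For any $\theta\in[-1,1]^N$ and $e\in\R^N$, the recursion $\dot u_j=\theta_j\dot\ell_j+e_j$ gives
\begin{equation}\label{lin}
\dot\ell_j=\langle\pi_j(\theta),\dot x\rangle+\sum_{i=1}^NI_{ji}(\theta)e_i,\qquad 0\le j\le N,
\end{equation}
with $I_{ji}=0$ for $1\le j\le i$. We call $I_{0i}(\theta)$ the \emph{influence} of gate $i$.

The next lemma uses the sawtooth approximation of the square due to Yarotsky \cite{Yar}; a similar folding appears in \cite{BN}. We need the additional fact that each influence has a fixed sign, even when the gates are evaluated wrongly.

\begin{lemma}\label{fold}
Given a smooth circuit for $g:\R^n\to\R$ and $\eta\in(0,1)$, one can construct in polynomial time an absolute value circuit, signs $\nu_i\in\{-1,1\}$ and rationals $\delta,\iota\in(0,1)$ such that:
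\begin{itemize}
\item[\rm(i)] $\nu_iI_{0i}(\theta)\ge\iota$ for all $i\in[N]$ and all $\theta\in[-1,1]^N$;
\item[\rm(ii)] every $\delta$-run at any $x\in\R^n$ satisfies $|\ell_0(x,u)-g(x)|\le\eta$ and $\|\pi_0(\theta)-\nabla g(x)\|_1\le\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
{\it Step 1: one gate.} Let $L\ge2$, $\delta=2^{-L}/L^2$ and $\lambda=(1-2^{-L})^{-1}$. Replace a gate $h(t)$ by a block of $L$ absolute value gates with inputs $t,\ u_1-2^{-1},\dots,u_{L-1}-2^{1-L}$ and output
$$\tilde h=\lambda\Big(\sum_{l=1}^L2^{1-l}u_l-\sum_{l=1}^{L-1}4^{-l}\Big).$$
Let $\bar s_l$ and $\bar u_l=|\bar s_l|$ be the values in the exact evaluation at $t$. For $|t|\le1$ we have $0\le\bar u_l\le2^{1-l}$ and $\bar u_l^2-\bar u_{l+1}^2=2^{1-l}\bar u_l-4^{-l}$. The exact output is therefore $\lambda(t^2+\bar u_L(2^{1-L}-\bar u_L))$. For $|t|\ge1$ it is affine in $|t|$ with slope $2$, as is $h$. In a $\delta$-run, $s_l$ and $u_l$ are within $3l\delta$ of $\bar s_l$ and $\bar u_l$. Hence $|\tilde h-h(t)|=O(2^{-L})$, uniformly in $t\in\R$.

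Put $D_L=2^{1-L}$ and $D_l=2^{1-l}+\theta_{l+1}D_{l+1}$. The influence of $u_l$ on $\tilde h$ is $\lambda D_l$, and the slope of the linearized block is $\lambda\theta_1D_1$. By downward induction,
\begin{equation}\label{D}
2^{1-L}\le D_l\le2^{2-l}-2^{1-L}\qquad\text{for all }\theta\in[-1,1]^L.
\end{equation}
In particular, the slope always lies in $[-2,2]$.

The numbers $\bar D_l=2\min\{\bar u_l,2^{1-l}\}$ satisfy
$$\bar D_l=2^{1-l}+\sgn(\bar s_{l+1})\bar D_{l+1},\qquad h'(t)=\sgn(\bar s_1)\bar D_1,\qquad|D_L-\bar D_L|\le2^{1-L}.$$
In a $\delta$-run we have $|\theta_l-\sgn\bar s_l|\,\bar D_l\le16L\delta$. Indeed, if $|\bar s_l|\le4L\delta$, then $\bar D_l\le8L\delta$. Otherwise $|s_l|>\delta$ and $s_l$ has the sign of $\bar s_l$, so (\ref{run}) applies. Comparing the two recursions gives $|\theta_1D_1-h'(t)|\le2^{1-L}+16L^2\delta$. Thus the slope is also accurate to $O(2^{-L})$.

{\it Step 2: signs.} Let $h_1,\dots,h_k$ be the gates of the smooth circuit. Linearize it with arbitrary slopes in $[-2,2]$. There is a moderate $\Gamma\ge1$ such that adding $1$ to $h_i$ changes $g$, and each later gate, by at most $\Gamma$. Set
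$$\omega_i=(2\Gamma+2)^{k+1-i},\qquad\Omega=\sum_{i=1}^k\omega_ih_i.$$
The influence of $h_i$ on each of $\Omega$ and $g+\Omega$ is at least
$$\omega_i-\Gamma\Big(1+\sum_{j>i}\omega_j\Big)\ge\omega_i/2\ge1.$$
Compute $g+\Omega$ and $\Omega$ in two disjoint copies of the circuit, output their difference, and replace every gate by a block. Take $\nu_i=1$ in the first copy and $\nu_i=-1$ in the second. By (\ref{D}), (i) holds with $\iota=2^{1-L}$.

Finally, $h$ and $h'$ are $2$-Lipschitz. Induction along the smooth circuit therefore bounds both errors in (ii) by $K_02^{-L}$, where $K_0$ is moderate and independent of $L$. Choose $L\ge\log_2(K_0/\eta)$.
\end{proof}

We now prove the simulation theorem. The variable $\tau$ serves only to make the equations homogeneous.

\begin{theorem}\label{sim}
Given a smooth circuit for $g:\R^n\to\R$, $\eta\in(0,1)$ and $R\ge1$, one can construct in polynomial time a hinge map $E(x,\tau,y,v)\in\R^{1+2N}$, where $\tau,y\in\R$ and $v\in\R^{2N}$, and a vector $r^*$ with the following properties. Fix any $r\in\R^{1+2N}$, and let $\tau=1$ or $\tau\le0$.
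\begin{itemize}
\item[\rm(i)] For each $x$, the equation $E(x,\tau,y,v)=r$ has exactly one solution $(y(x),v(x))$.
\item[\rm(ii)] For all $x,x'\in\R^n$ there is $t\in[0,1]$, with $t=0$ if $\tau\le0$, such that
$$\big|y(x')-y(x)-t\,(g(x')-g(x))\big|\le\eta\|x'-x\|.$$
\item[\rm(iii)] If $\tau=1$, $r=r^*$ and $\|x\|\le R$, then $|y(x)-g(x)|\le\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
After dividing $g$, $y$ and $\eta$ by the same moderate number, we may assume that $|g(x)|\le1/4$ for $\|x\|\le R$. Apply Lemma \ref{fold} with accuracy $\eta/2$. Let $K\ge1$ be a moderate bound for $\|\nabla g\|_1$, for all $\|\pi_j(\theta)\|_1$ and $\sum_i|I_{ji}(\theta)|$, and for $\|u\|$ in all $\delta$-runs with $\|x\|\le R$. Set
\begin{equation}\label{par}
\epsilon_1=\frac{\iota\delta\eta}{200K},\qquad\epsilon_{j+1}=\frac{\epsilon_j}{12K},\qquad\Lambda_1=\frac{4K}{\eta}.
\end{equation}

{\it Step 1: the equations.} Let $v=(a_j,b_j)_{j\in[N]}$, and define
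$$s_j=\tfrac\delta2(a_j-b_j),\qquad u_j=-\tfrac\delta2(a_j+b_j).$$
Then
\begin{equation}\label{gap}
|s_j|-u_j=\delta\max\{a_j,b_j\}.
\end{equation}
Multiply the constant term of each $\ell_j$, including $\ell_0$, by $\tau$. Put
\begin{align*}
\dz(t)&=(t-\tau)^+-(-t-\tau)^+,\\
f_j&=(a_j-\tau)^++(b_j-\tau)^++(a_j+b_j-\tau)^+,\\
Q_j&=\Lambda_1\dz\big(y+(s_j-\ell_j)/\delta\big)+\nu_j\Lambda_2f_j.
\end{align*}
The system $E=r$ consists of the following equations, the first two for each $j\in[N]$:
\begin{align}
a_j^++b_j^++(a_j+b_j-\tau)^++\epsilon_j(a_j+b_j)-\nu_jy&=r_j,\label{E1}\\
a_j-b_j+\epsilon_j^{-1}\big[(a_j-\tau)^+-(b_j-\tau)^+\big]-2\ell_j/\delta&=r_j',\label{E2}\\
y-\ell_0+\sum_{j=1}^NQ_j+\Lambda_3\dz(y)&=r_0.\label{E3}
\end{align}
The constants $\Lambda_2$ and $\Lambda_3$ are chosen in Step 2. Every positive part has an argument linear in $(x,\tau,y,v)$, so $E$ is a hinge map.

{\it Step 2: elimination of the gates.} Fix $j$ and omit this index. The lines $a=0$, $b=0$, $a=\tau$, $b=\tau$ and $a+b=\tau$ cut the plane into closed cells. On a cell, let $i_a,i_b,k_a,k_b,k\in\{0,1\}$ indicate which of the five corresponding positive parts are active. Put
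$$\alpha=i_a+k+\epsilon,\quad\beta=i_b+k+\epsilon,\quad\alpha'=1+k_a/\epsilon,\quad\beta'=1+k_b/\epsilon,$$
and $\Delta=\alpha\beta'+\beta\alpha'$. With $\tau$ and $r$ fixed, the linearization of (\ref{E1}) and (\ref{E2}) is
$$\alpha\dot a+\beta\dot b=\nu\dot y,\qquad\alpha'\dot a-\beta'\dot b=2\dot\ell/\delta.$$
Every convex combination of these coefficient matrices has determinant at most $-2\epsilon$. So the left sides of (\ref{E1}) and (\ref{E2}) form a bi-Lipschitz function of $(a,b)$, and hence a homeomorphism of $\R^2$. Solving in the order $j=1,\dots,N$ determines $v$ as a continuous piecewise affine function of $(x,y)$. Let $\Psi(x,y)$ be the left side of (\ref{E3}) after this substitution.

Fix a closed cell for each gate and a closed interval of linearity for each $\dz$. Such a choice determines a polyhedron of points $(x,y)$, which we call a \emph{piece}. The pieces cover $\R^{n+1}$. All gradients below are those of the affine formulas on a piece. On a piece we have
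\begin{equation}\label{ab}
\dot a=\frac{\beta'\nu\dot y+2\beta\dot\ell/\delta}{\Delta},\qquad
\dot b=\frac{\alpha'\nu\dot y-2\alpha\dot\ell/\delta}{\Delta},
\end{equation}
and therefore
\begin{equation}\label{udot}
\dot u=\theta\dot\ell-c\,\nu\dot y,\qquad\theta=\frac{\alpha-\beta}{\Delta}\in[-1,1],\qquad0<c=\frac{\delta(\alpha'+\beta')}{2\Delta}\le\frac{\delta}{2\epsilon}.
\end{equation}
Thus (\ref{lin}) holds with $e_i=-c_i\nu_i\dot y$.

These formulas give a moderate bound $K_1\ge\Lambda_1$ for the gradient, in $(x,y)$, of the first summand of each $Q_j$. The bound holds on all pieces and for all $\tau$ and $r$. Set $\Lambda_2=64K_1/\eta$. In the same way, let $K_2\ge\Lambda_1$ bound the gradient of $y-\ell_0+\sum_jQ_j$, and set $\Lambda_3=2K_2/\eta$. All parameters have polynomial length.

If $\tau\le0$, every slope of $\dz$ is at least $1$. Then $\Psi_y\ge K_2/\eta$ and $\|\Psi_x\|_1\le K_2$ on every piece. This proves (i) and (ii) for $\tau\le0$. From now on, $\tau=1$.

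{\it Step 3: the terms $Q_j$.} Call a gate \emph{overloaded} if $k_a+k_b+k\ge1$, \emph{slack} if its cell is $\{a,b\le0\}$, and \emph{normal} otherwise. We claim that on every piece
\begin{equation}\label{Q}
\|\partial_xQ_j\|_1\le\tfrac\eta2\,\partial_yQ_j.
\end{equation}
We also claim that $\partial_yQ_j\ge\Lambda_1$ if gate $j$ is overloaded or the $\dz$ in $Q_j$ has slope $1$.

If the gate is not overloaded, then $f_j=0$, and $s_j-\ell_j$ is constant by (\ref{E2}). So $\partial_xQ_j=0$, and $\partial_yQ_j$ is $\Lambda_1$ times the slope of $\dz$. Both claims follow.

If it is overloaded, (\ref{ab}) gives $\dot f=(n_1\nu\dot y+2n_2\dot\ell/\delta)/\Delta$, where
$$n_1=(k_a+k)\beta'+(k_b+k)\alpha',\qquad n_2=(k_a+k)\beta-(k_b+k)\alpha.$$
Up to exchanging $a$ and $b$, there are three cases.

{\it Case I}: $k=1$ and $k_a=k_b=0$. Then $a,b>0$ inside the cell, so $\alpha=\beta=2+\epsilon$. Hence $n_1=2$, $n_2=0$ and $\Delta\le6$.

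{\it Case II}: $k=0$ and $k_a=1$. Then $b<0$ inside the cell, so $\alpha=1+\epsilon$ and $\beta=\epsilon$. Hence $n_1=1$, $n_2=\epsilon$ and $\Delta=2(1+\epsilon)\le4$.

{\it Case III}: $k=k_a=1$. Then $n_1\ge\alpha'+\beta'\ge1/\epsilon$, $|n_2|\le6$ and $\Delta\le3(\alpha'+\beta')$.

In all three cases,
$$\nu_j\dot f_j=\kappa\,(\dot y+2\xi\dot\ell_j/\delta),\qquad\text{with }\kappa\ge\tfrac14\text{ and }|\xi|\le6\epsilon_j.$$
By (\ref{lin}) and (\ref{udot}), $|\partial_y\ell_j|\le K\delta/(2\epsilon_{j-1})$ for $j\ge2$, and $\partial_y\ell_1=0$. Hence (\ref{par}) gives
$$\partial_y(\nu_jf_j)\ge\kappa/2\ge\tfrac18,\qquad\|\partial_xf_j\|_1\le12\kappa\epsilon_1K/\delta\le\tfrac\eta8\,\partial_y(\nu_jf_j).$$
Put $\mu=\Lambda_2\,\partial_y(\nu_jf_j)\ge8K_1/\eta$. Then $\partial_yQ_j\ge\mu-K_1\ge\mu/2\ge\Lambda_1$ and $\|\partial_xQ_j\|_1\le\eta\mu/8+K_1\le\eta\mu/4$. This proves both claims.

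{\it Step 4: the main estimate.} We show that at every point of every piece,
\begin{equation}\label{key}
\Psi_y\ge1\qquad\text{and}\qquad\|\Psi_x+\nabla g(x)\|_1\le\eta\,\Psi_y.
\end{equation}
We have
\begin{align*}
\Psi_x&=-\pi_0(\theta)+\sum_j\partial_xQ_j,\\
\Psi_y&=1+\sum_j\nu_jI_{0j}(\theta)c_j+\sum_j\partial_yQ_j+\Lambda_3\dz'(y).
\end{align*}
All terms of $\Psi_y$ are nonnegative, by Lemma \ref{fold}(i) and (\ref{Q}). In view of (\ref{Q}), it remains to prove that $\|\pi_0(\theta)-\nabla g(x)\|_1\le\eta\Psi_y/2$.

A slack gate has $c_j=\delta/(2\epsilon_j)$, so it contributes at least $\iota\delta/(2\epsilon_1)\ge\Lambda_1$ to $\Psi_y$. An overloaded gate, or a $\dz$ with slope $1$, also contributes at least $\Lambda_1$. In each of these situations, $\|\pi_0(\theta)-\nabla g(x)\|_1\le2K\le\eta\Psi_y/2$.

Otherwise all gates are normal, and all arguments of $\dz$ lie in $[-1,1]$. Then $|y|\le1$ and $|s_j-\ell_j|\le2\delta$. By (\ref{gap}), $0\le|s_j|-u_j\le\delta$. On the triangle $\{a,b\ge0,\ a+b\le1\}$ we have $|s_j|\le\delta/2$. On the other two normal cells, $\theta_j=\pm1/(1+2\epsilon_j)$ with $\theta_js_j\ge0$, and $2\epsilon_j\le\delta$. Thus $(s,u,\theta)$ is a $\delta$-run, and Lemma \ref{fold}(ii) completes the proof of (\ref{key}).

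Assertion (i) follows from $\Psi_y\ge1$. For (ii), integrate the derivative of $\Psi$ along the segment from $(x,y(x))$ to $(x',y(x'))$. The integral is zero. If $\Sigma\ge1$ is the mean of $\Psi_y$ on the segment, then (\ref{key}) gives
$$\big|\Sigma\,(y(x')-y(x))-(g(x')-g(x))\big|\le\eta\,\Sigma\,\|x'-x\|.$$
Take $t=1/\Sigma$.

{\it Step 5: accuracy.} Define $r^*$ by $r_j=1/2$ and $r_j'=r_0=0$. Let $\|x\|\le R$ and $y=g(x)$. For $j=1,\dots,N$ in turn, set $s_j=\ell_j$ and choose $u_j\in[\,|s_j|-\delta,\,|s_j|\,]$ with
$$a_j^++b_j^+=\tfrac12+\nu_jy+2\epsilon_ju_j/\delta.$$
Such a $u_j$ exists. Indeed, the right side stays in $(0,1)$ because $|y|\le1/4$ and $|u_j|\le K$. By (\ref{gap}), the left side is $0$ at one end of the interval and at least $1$ at the other.

Since $a_j^++b_j^+<1$, we have $f_j=0$. So these values satisfy (\ref{E1}) and (\ref{E2}), and every $Q_j$ vanishes. With $\theta_j=\sgn s_j$ they form a $\delta$-run. Therefore $|\Psi(x,g(x))|=|g(x)-\ell_0|\le\eta$, and (iii) follows from $\Psi_y\ge1$.
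\end{proof}

\section{Hardness of Range-LCP}
By Theorem \ref{sim}, it is enough to encode {\sc UniqueEOPL} in a smooth equation that stays injective when its components are damped independently. We first put the instance in a convenient form, a variant of the Sink-of-Verifiable-Line problem \cite{BPR}.

\begin{definition}
A \emph{verifiable line} is given by Boolean circuits $W$ and $\widehat S$ on pairs $(t,v)$, where $0\le t<2^{m+1}$ is the \emph{time} and $v\in\{0,1\}^w$. A pair is \emph{valid} if $W(t,v)=1$. We require that $(0,0)$ be valid, and that the \emph{successor} $(t+1,\widehat S(t,v))$ of each valid pair with $t<2^{m+1}-1$ be valid. A \emph{clash} consists of two distinct valid pairs with the same time. An \emph{answer} is a clash or a valid pair with time $2^m$.
\end{definition}
By padding, we always assume that $m\ge1$ and $w\ge2$.

\begin{lemma}\label{line}
{\sc UniqueEOPL} reduces in polynomial time to finding an answer for a verifiable line. An instance without violations gives a line without clashes.
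\end{lemma}
\begin{proof}
Call $v$ \emph{terminal} if it satisfies (U1) or (V1). Call it \emph{regular} if it is not terminal and $S(v)\ne v$. The string $0$ is regular or terminal, and so is $S(v)$ for each regular $v$. Declare $(t,v)$ valid if $v$ is regular and $V(v)\le t<V(S(v))$, or if $v$ is terminal and $V(v)\le t$. Let $\widehat S(t,v)=S(v)$ if $v$ is regular and $t+1=V(S(v))$, and let $\widehat S(t,v)=v$ otherwise. This is a verifiable line. A valid pair at time $2^m$ contains a terminal string. A clash contains a terminal string or is a violation (V3).

Suppose that there are no violations, and let $v\ne0$ be regular or terminal. Then $S(P(v))=v$. This forces $P(v)\ne v$, so $P(v)$ is regular and has smaller potential. Hence all regular and terminal strings lie on the path from $0$ to its first terminal string. Their time intervals are disjoint, so there is no clash.
\end{proof}

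The next construction is a smooth form of the recursive halving of a line used in \cite{FGMS}. Its last step uses widely separated scales to pass from leading principal minors to all principal minors, in the spirit of Fisher and Fuller \cite{FF}.

\begin{proposition}\label{smooth}
From a verifiable line one can construct in polynomial time a smooth circuit for a map $H:\R^n\to\R^n$, and a rational $\gamma\in(0,1)$, with the following property. Any two points $x,x'\in\R^n$ determine a list $\mathcal Q$ of valid pairs, computable in polynomial time if the points are rational. If $\mathcal Q$ contains no clash, then:
\begin{itemize}
\item[\rm(i)] for every diagonal matrix $T$ with diagonal entries in $[0,1]$,
$$\|(I-T)(x'-x)+T(H(x')-H(x))\|\ge\gamma\|x'-x\|;$$
\item[\rm(ii)] if $\|H(x)\|\le\gamma$, then $\mathcal Q$ contains a pair with time $2^m$.
\end{itemize}
\end{proposition}
\begin{proof}
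{\it Step 1: building blocks.} For $s,t\in[0,1]$ we have $st=h(\frac{s+t}2)-h(\frac{s-t}2)$. Replacing AND by the product and NOT by $1-s$ extends $W$ and $\widehat S$ to smooth circuits that map unit cubes to unit cubes. The function
$$\st(t)=\tfrac12+\tfrac18\big(h(4t-1)-h(4t-3)\big)$$
is nondecreasing, equals $0$ for $t\le0$, and equals $1$ for $t\ge1$. Put $d_k=(k+1)/(9m+9)$. Define $\rho(t)=\st(3t-1)$ and
$$\zeta_k(t)=\st\Big(\frac{d_{k+1}-t}{d_0}\Big)\,\st\Big(\frac{d_{k+1}+t}{d_0}\Big),\qquad0\le k\le3m+1.$$
For a vector $v$, apply $\rho$ componentwise and let $\zeta_k(v)=\prod_l\zeta_k(v_l)$. Empty products are $1$. Thus $\zeta_k(v)=1$ for $\|v\|\le d_k$, and $\zeta_k(v)=0$ for $\|v\|\ge d_{k+1}$, where $d_{k+1}\le1/3$. In particular,
\begin{equation}\label{nest}
k<k'\quad\Longrightarrow\quad\zeta_k(v)=0\ \text{ or }\ \zeta_{k'}(v)=1.
\end{equation}

{\it Step 2: the circuit.} Let $n=(m+1)w$, and write $z=(z_0,\dots,z_m)$ with $z_j\in\R^w$. Times are given to $W$ and $\widehat S$ in binary, with the leading bit first. Put $b_{m+1}=0$. For $j=m,\dots,0$, define
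\begin{align*}
c_{k,j}&=W\big(\sigma_m,\dots,\sigma_{j+1},1,0,\dots,0;\ \rho(z_j)\big)\prod_{l=1}^w\big(\zeta_k(z_{jl})+\zeta_k(z_{jl}-1)\big),\\
\sigma_j&=c_{2m,j},\qquad b_j=\sigma_j\rho(z_j)+(1-\sigma_j)b_{j+1},\\
\mu_j&=\prod_{l>j}\psi_{j,l},\qquad\text{where }\psi_{j,l}=1+c_{2m-1-j,l}-c_{2m+1+j,l}.
\end{align*}
Then, for $j=0,\dots,m$, define
\begin{align*}
\hat a_j&=c_{3m+1,j}\,\rho(z_j)+(1-c_{3m+1,j})\,\widehat S(\sigma_m,\dots,\sigma_0;\ b_0),\\
\chi_j&=\zeta_{m-j}(G_0,\dots,G_{j-1}),\qquad G_j=z_j-\mu_j\chi_j\hat a_j.
\end{align*}
All factors in these products have entries in $[0,1]$. So $G=(G_0,\dots,G_m)$ is computed by a smooth circuit of polynomial size. Informally, $\sigma$ is a binary counter, and $\sigma_j=1$ records that $z_j$ holds the right string.

{\it Step 3: model maps.} Let $a=(a_t)_{0\le t<2^{m+1}}$ be any sequence in $\{0,1\}^w$. For bits $e_m,e_{m-1},\dots$, put $t_l(e)=2^l+\sum_{i>l}e_i2^i$. Define
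\begin{multline*}
\phi_j=\sum_{e_{j+1},\dots,e_m\in\{0,1\}}a_{t_j(e)}\prod_{l>j}\Big[e_l\,\zeta_{2m-1-j}(z_l-a_{t_l(e)})\\
+(1-e_l)\big(1-\zeta_{2m+1+j}(z_l-a_{t_l(e)})\big)\Big],
\end{multline*}
which depends only on $z_{j+1},\dots,z_m$, and
$$G^a_j=z_j-\zeta_{m-j}(G_0^a,\dots,G_{j-1}^a)\,\phi_j.$$
The map $G^a$ is $C^1$, and its derivative has a moderate bound independent of $a$.

Every leading principal minor of $(G^a)'$ equals $1$. To see this, replace the coordinates of $z$ by those of $G^a$ one at a time, in order. Each replacement subtracts from one coordinate a function of the other current coordinates. With the last $n-r$ coordinates held fixed, the first $r$ replacements thus have Jacobian determinant $1$.

{\it Step 4: comparison at two points.} For a point $z$, let $j_0$ be the largest $j$ with $\sigma_j\notin\{0,1\}$, or $j_0=0$ if there is none. For $j\ge j_0$, the time $t_j=t_j(\sigma)$ is an integer. If moreover $\rho(z_j)\in\{0,1\}^w$, call the pair $(t_j,\rho(z_j))$ \emph{examined} at $z$. The examined pairs have distinct times. For rational $z$ they can be found in polynomial time, working down from $j=m$, because $c_{k,j}=0$ unless $\rho(z_j)$ is Boolean.

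Given $z$ and $z'$, let $\mathcal Q$ consist of $(0,0)$, the valid pairs examined at $z$ or $z'$, and the successors of all these pairs. Suppose that $\mathcal Q$ has no clash. Put $a_t=v$ for $(t,v)\in\mathcal Q$. At every other time, choose $a_t$ different from the at most two strings examined at that time. Then an examined pair $(t,v)$ is valid if and only if $v=a_t$. We claim that
\begin{equation}\label{agree}
G(z)=G^a(z)\qquad\text{and}\qquad G(z')=G^a(z').
\end{equation}

It suffices to consider $z$. The choice of $a$ gives $c_{k,j}=\zeta_k(z_j-a_{t_j})$ for $j\ge j_0$. By (\ref{nest}), a nonzero term of $\phi_j$ must have $e_l=\sigma_l$, successively for $l=m,\dots,j+1$. It follows that $\phi_j=\mu_ja_{t_j}$ for $j\ge j_0$. For $j<j_0$ we have $\phi_j=0$, and also $\mu_j=0$ because $\psi_{j,j_0}=0$. So (\ref{agree}) follows once we show, by induction on $j$, that
\begin{equation}\label{target}
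\mu_j\chi_j\ne0\quad\Longrightarrow\quad\hat a_j=a_{t_j}.
\end{equation}
We use one more consequence of (\ref{nest}). If $i\ge1$ and $\mu_i\ne0$, then $\psi_{i-1,l}=1$ for all $l>i$, and hence $\mu_{i-1}=\psi_{i-1,i}$.

Let $\mu_j\chi_j\ne0$. If $c_{3m+1,j}\ne0$, then $\rho(z_j)=a_{t_j}$. It remains to show that $\widehat S(\sigma;b_0)=a_{t_j}$ when $c_{3m+1,j}\ne1$. In that case $c_{k,j}=0$ for all $k\le3m$. So $\sigma_j=0$, and $\mu_{j-1}=1$ if $j\ge1$. Since $\chi_j\ne0$, every $i<j$ satisfies $\|G_i\|<d_{m-j+1}\le d_m$ and $\chi_i=1$.

Now suppose that $i<j$ and $\mu_i=1$. By the induction hypothesis, $G_i=z_i-a_{t_i}$. Hence $c_{k,i}=1$ for all $k\ge m$. This gives $\sigma_i=1$, and $\mu_{i-1}=1$ if $i\ge1$. Descending from $i=j-1$, we obtain $\sigma_i=1$ for all $i<j$.

The bits $\sigma$ therefore encode $t_j-1$. Let $l$ be the smallest index with $\sigma_l=1$. Then $(t_j-1,b_0)$ is the valid examined pair $(t_l,\rho(z_l))$. If there is no such $l$, this pair is $(0,0)$. In both cases its successor lies in $\mathcal Q$, so $\widehat S(\sigma;b_0)=a_{t_j}$. This proves (\ref{target}) and (\ref{agree}).

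If in addition $\|G(z)\|\le d_0$, then $G_m^a(z)=z_m-a_{2^m}$. Thus $\rho(z_m)=a_{2^m}$, and the examined pair $(2^m,\rho(z_m))$ is valid and lies in $\mathcal Q$.

{\it Step 5: all principal minors.} Let $A_{ij}=(\varepsilon j)^{i-1}$ for $i,j\in[n]$, with $0<\varepsilon<1$. Set
$$H(x)=A^{\top}G(Ax),\qquad H^a(x)=A^\top G^a(Ax).$$
Write $D=(G^a)'(Ax)$. For $J\subseteq[n]$ with $|J|=r\ge1$, the Cauchy--Binet formula gives
$$\det(A^\top DA)_{JJ}=\sum_{|U|=|U'|=r}\det A_{UJ}\,\det D_{UU'}\,\det A_{U'J}.$$
By Step 3, the term with $U=U'=[r]$ is $\varepsilon^{r(r-1)}$ times the square of a nonzero integer Vandermonde determinant. The other terms have total absolute value at most $K\varepsilon^{r(r-1)+1}$, for a moderate $K\ge1$ independent of $\varepsilon$, $a$ and $x$. Take $\varepsilon=1/(2K)$. Then every principal minor of $(H^a)'$ is at least $\varepsilon^{n^2}/2$.

The determinant of $I-T+T(H^a)'$ is a convex combination of these minors and $1$. By Cramer's rule, its inverse has norm at most $1/\gamma$, for a moderate $\gamma<1$ independent of $a$, $x$ and $T$. Decrease $\gamma$ so that $\gamma\|(A^\top)^{-1}\|\le d_0$. Apply Step 4 to $z=Ax$ and $z'=Ax'$. Theorem \ref{had}, applied to $x\mapsto(I-T)x+TH^a(x)$, together with (\ref{agree}), gives (i). The last paragraph of Step 4 gives (ii).
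\end{proof}

We can now complete the proof of the main theorem.

\begin{proof}[Proof of Theorem \ref{main}]
Membership is Proposition \ref{member}. By Lemmas \ref{hinge} and \ref{line}, it remains to reduce a verifiable line to the inversion problem for a square hinge map, in such a way that a line without clashes gives an injective map.

Take $H$ and $\gamma$ from Proposition \ref{smooth}. Put $g(x)=H(x)-x$ and $\eta=\gamma/2$, and choose a moderate $R\ge2(\|H(0)\|+1)/\gamma$. Apply Theorem \ref{sim} to each component $g_i$, obtaining $E_i$ and $r_i^*$. Define the square hinge map
$$F(x,\tau,y,v_1,\dots,v_n)=\big(x+y,\ \tau,\ E_1(x,\tau,y_1,v_1),\dots,E_n(x,\tau,y_n,v_n)\big)$$
and the target $p=(0,1,r_1^*,\dots,r_n^*)$.

{\it Case I: we are given a collision of $F$.} The two points have the same $\tau$. If $\tau>0$, rescale both so that $\tau=1$. By Theorem \ref{sim}(i), their first components $x,x'$ differ. Also $(x'-x)+(y'-y)=0$. By Theorem \ref{sim}(ii), there is a diagonal $T$ with entries in $[0,1]$ such that
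$$\|(I-T)(x'-x)+T(H(x')-H(x))\|\le\tfrac\gamma2\|x'-x\|.$$
By Proposition \ref{smooth}(i), the list $\mathcal Q$ for $x,x'$ contains a clash. This argument applies to real points as well. Hence $F$ is injective when the line has no clash.

{\it Case II: we are given a preimage of $p$.} Then $\tau=1$ and $x+y(x)=0$, where $y_i(\cdot)$ is the function of Theorem \ref{sim} for $r_i^*$. Compute $\mathcal Q$ for the points $x$ and $0$. If it contains a clash, we are done. Otherwise Theorem \ref{sim}(ii) and Proposition \ref{smooth}(i) give
$$\tfrac\gamma2\|x\|\le\|x+y(x)-y(0)\|=\|y(0)\|\le\|H(0)\|+\eta,$$
where the last inequality is Theorem \ref{sim}(iii) at $0$. So $\|x\|\le R$. Theorem \ref{sim}(iii) at $x$ now gives $\|H(x)\|=\|g(x)-y(x)\|\le\gamma$. By Proposition \ref{smooth}(ii), $\mathcal Q$ contains a valid pair with time $2^m$.
\end{proof}

\begin{rem}
Replacing $M$ by its direct sum with a large matrix $2I$, and padding $q$ with zeros, gives an equivalent instance. Hence, for each fixed $c>0$, hardness persists when $\ran(M-I)$ has codimension at most $n^c$ in $\R^n$. In codimension zero, the promise problem is the $P$-matrix LCP.
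\end{rem}

\section{Some Consequences for Related Problems}\label{cons}
We first restate the main theorem for other equations.

\begin{corollary}\label{cor}
For each of the following families, the inversion problem is {\rm UEOPL}-complete, and finding a preimage under the promise of injectivity is {\rm PromiseUEOPL}-complete:
\begin{itemize}
\item[\rm(i)] the maps $x\mapsto Ax-|Bx|$ with square matrices $A$ and $B$;
\item[\rm(ii)] the ReLU networks $x\mapsto B(Cx)^+$ from $\R^n$ to $\R^n$, with one hidden layer and no biases.
\end{itemize}
\end{corollary}
\begin{proof}
Both families consist of square hinge maps, so membership follows from Lemma \ref{hinge} and Theorem \ref{main}. Both contain every min map, since
$$x\wedge Mx=\tfrac12(I+M)x-\big|\tfrac12(I-M)x\big|=x^+-(-x)^+-(x-Mx)^+.\qedhere$$
\end{proof}

\begin{rem}
Take $(C_0,C_1)=(I,M)$ in Theorem \ref{main}. It follows that solving the HLCP for $q\in\ran(C_0-C_1)$ is PromiseUEOPL-hard, even under the promise that its solution set is nonempty and convex for every such $q$. The column sufficient-$W$ property of \cite{YP} gives convexity for all $q\in\R^n$, and we make no hardness claim for that class.
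\end{rem}

\begin{rem}
Borzechowski et al.\ \cite{BFG} show that a Bellman equation $x=(Lx+r)\vee Rx$ reduces to the $P$-matrix LCP if it is uniquely solvable for every $r$. Suppose instead that $r$ is added to both alternatives. With $L=I-M$ and $R=0$, the equation $x=(Lx+r)\vee(Rx+r)$ is $\Phi_M(x)=r$. So this variant is PromiseUEOPL-hard under the same promise.
\end{rem}

Finally, we obtain a conditional lower bound.

\begin{corollary}
Assume that one-way permutations and indistinguishability obfuscation for polynomial-size circuits exist. Then no probabilistic polynomial-time algorithm solves {\rm LCP}$(M,q)$ for all $M$ with the range-$P$ property and all $q\in\ran(M-I)$.
\end{corollary}
\begin{proof}
Under these assumptions, Garg, Pandey and Srinivasan \cite{GPS}, building on \cite{BPR}, show that Sink-of-Verifiable-Line has no such algorithm. Its input consists of a string $v_0$, an integer $T$ in binary, a circuit $S$, and a circuit that accepts $(t,v)$ with $t\le T$ exactly when $v=S^t(v_0)$. The task is to find $S^T(v_0)$. Relabel $v_0$ as $0$, choose $m$ with $2^m\ge T$, and keep the string constant after time $T$. This is a verifiable line without clashes, and the reduction in the proof of Theorem \ref{main} applies.
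\end{proof}

\section{Conclusion}
We have shown that finding a preimage or a collision of the min map $x\wedge Mx$ is UEOPL-complete. The main tool is a system with one layer of positive parts that simulates a smooth circuit and stays under control for every right-hand side. The arguments of these positive parts are linearly dependent, and $M-I$ is singular in the resulting instances. Whether promise hardness also holds for nonsingular $M-I$ is exactly the open question of PromiseUEOPL-hardness of the $P$-matrix LCP.

\end{document}
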